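\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\logit}{logit}
\title{On the Capacity of Mixture Modulation in Molecular Communication with Cross-Reactive Ligand Receptors and Blocking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study a molecular link with $m$ molecule types, a bounded total concentration, and $N$ ligand receptors that are read once per slot at steady state. Level and type modulation correspond to two special choices of the receptor affinities. We maximize the capacity over all choices, allowing any type to bind or block any receptor with bounded affinity. For $m\le\sqrt N$ the maximum is $m\log(\sqrt N/m)+O(m)$. The main result concerns the regime where $L=\log(m/\sqrt N)\to\infty$ and $L=o(N)$. If each receptor sees the same fixed positive environment noise, the maximum is asymptotic to $\sqrt{NL/2}$ times an explicit constant. Under a peak constraint alone, this rate is achievable in a single slot and has a strong converse. Without noise, the formula is correct within a factor of two, and it is exact under a peak constraint alone when blocking is strong enough. With noise, type modulation reaches only order $N^{1/3}$, whatever the number of types. Finally, blocking is a resource when its pattern can be designed: under a peak constraint, the constant grows as the square root of the largest blocking affinity.
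\end{abstract}

\section{Introduction}
In diffusion-based molecular communication (MC), a message can be carried by how many molecules are released and by which molecules are released. A receiver with ligand receptors senses both through the random occupancy of its receptors. A colony of $N$ identical receptors is a Binomial channel \cite{einol}, whose capacity grows as $\frac12\log N$ \cite{xie}. Recent finite-$N$ bounds for this channel are given in \cite{favano}.

Aminian, Mirmohseni, Nasiri Kenari and Fekri \cite{source} asked how a fixed number of receptors and a fixed concentration budget should be spent. They compared the Level Scenario (LS), which has one molecule type, with the Type Scenario (TS), which divides both resources among $m$ types. They also introduced a Markov model in which a molecule can block the receptors of another type. Their computations showed an interior optimum in $m$ and a loss of capacity due to blocking. In \cite{journal}, the blocking rates are allowed to depend on both the receptor and the molecule.

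LS and TS are only two of the possible receiver designs. Natural receptors are often cross-reactive, meaning that each responds to many molecule types. In \cite{zwicker}, receptor sensitivities are optimized for given odor statistics. Benefits of crosstalk and antagonism in particular biological models are reported in \cite{hormoz,carballo,reddy}. In \cite{jamali}, signalling with molecule mixtures and cross-reactive arrays is proposed for MC and evaluated by simulation. To our knowledge, the question behind \cite{source} has not been answered: how much information can $N$ receptors receive from $m$ molecule types under the best design?

For fixed $m$ and a fixed smooth design, capacity asymptotics follow from Fisher information \cite{clarke}. That theory does not cover growing $m$. The relevant input set is then a convex hull of many points, as in convex aggregation in statistics. Maurey's sampling argument \cite{pisier} and the minimax rates of \cite{tsybakov,bellec} point to the order $\sqrt{N\log(m/\sqrt N)}$, with a transition at $m\approx\sqrt N$. These results hold up to constant factors, so they cannot identify a best design. Sharp constants are known for related orthogonal Gaussian problems, namely estimation over $\ell_p$ balls \cite{donoho} and the optical intensity channel at low SNR \cite{lapidoth,li}. Here we need a sharp converse that holds for every affinity matrix and for a nonlinear response.

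The contributions of this paper are the following. Affinities are bounded and, except in Theorem~\ref{th:specific}(c), every receptor sees the same fixed environment noise, possibly zero.
\begin{itemize}
\item We find the capacity of the best design to first order, both for $m=o(\sqrt N)$ and, when the noise is positive, for $m/\sqrt N\to\infty$ with $\log m=o(N)$ (Theorem~\ref{th:main}). In the second regime without noise, our bounds are within a factor of two. They coincide under a peak constraint alone when blocking is strong.
\item We derive a converse that bounds the information about the whole mixture by the information about \emph{one molecule sampled from it} (Lemma~\ref{lem:one} and Theorem~\ref{th:upper}). With positive noise, it is matched in the second regime by random affinities and sparse mixtures (Lemma~\ref{lem:sparse}).
\item We show that the capacity of TS, maximized over $m$, has order $N^{1/3}$ with noise and $N^{1/2}$ without noise. With noise, receptors that each single out at most $s$ types carry $O((Ns)^{1/3})$ nats, so broad cross-reactivity is necessary (Theorem~\ref{th:specific}).
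\item We show that designed blocking multiplies the peak-constrained capacity in the second regime by a factor that grows without bound with the blocking affinity (Corollary~\ref{cor:block}).
\end{itemize}

Logarithms are natural, $d(\cdot\|\cdot)$ is the binary Kullback-Leibler (KL) divergence, and $\logit p=\log\frac{p}{1-p}$. Section~\ref{sec:model} gives the model and the main theorem. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds. Section~\ref{sec:block} treats specific receptors and blocking, and Section~\ref{sec:num} gives a numerical example. The proofs are in the appendices.

\section{System Model}\label{sec:model}
As in \cite{source}, diffusion is deterministic, there is no intersymbol interference, and the receptors are independent and observed at steady state. We write $N$ for the total number of receptors. The input $X=(X_1,\dots,X_m)$ lists the concentrations of the $m$ types in units of the peak concentration $A_s$. The peak and average constraints are
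\begin{align}\label{eq:cons}
X_j\ge0,\qquad \sum_{j=1}^m X_j\le1,\qquad \E\sum_{j=1}^m X_j\le\alpha,
\end{align}
where $0<\alpha\le1$. For $\alpha=1$ only the peak constraint remains.

A receptor is empty, full or blocked, and its output $Y_r\in\{0,1\}$ indicates whether it is full. In the stationary law of the blocking chain of \cite{source,journal}, each occupied state has weight equal to affinity times concentration, and the empty state has weight one. Thus receptor $r$ is full with probability
\begin{align}\label{eq:model}
p_r=f(u_r,w_r)=\frac{u_r}{u_r+w_r},\qquad u_r=\eps+\sum_{j=1}^m a_{rj}X_j,\qquad w_r=1+\sum_{j=1}^m b_{rj}X_j.
\end{align}
The binding affinity $a_{rj}$ is $A_s$ times the ratio of the association rate to the dissociation rate. The blocking affinity $b_{rj}$ is defined in the same way. The term $\eps\ge0$ is the environment noise, equal to $\gamma A_{ne}/\kappa$ in the notation of \cite{source}. It is the same for all designs, as in the comparison of LS and TS made there.

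An \emph{array} is a choice of affinities with
\[
0\le a_{rj}\le A,\qquad 0\le b_{rj}\le B,\qquad a_{rj}b_{rj}=0.
\]
So each type binds, blocks or ignores each receptor. The array is known at both ends, and the channel output is $Y=(Y_1,\dots,Y_N)$. Identical receptors form a colony, for which the Binomial count of full receptors is a sufficient statistic.

The parameters $A>0$, $B\ge0$, $\eps$ and $\alpha$ are fixed. The letters $K$ and $K'$ denote positive constants that depend only on the fixed parameters and may change from line to line. The constant $K_\eta$ may also depend on $\eta$.

\textbf{Level Scenario (LS)}: There is one type, and it binds every receptor with affinity $A$.

\textbf{Type Scenario (TS)}: There are $m$ colonies of $\lfloor N/m\rfloor$ receptors. Colony $i$ binds type $i$ with affinity $A$ and is blocked by every other type with affinity $B$. The inputs satisfy $X_i\le1/m$ and $\E X_i\le\alpha/m$.

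\textbf{Mixture Scenario (MS)}: Any array and any input satisfying \eqref{eq:cons} may be used. This includes LS and TS.

\subsection{Capacity analysis}
The capacity of MS is
\[
C(N,m)=\sup_{\text{arrays}}\ \sup_{X\text{ satisfying }\eqref{eq:cons}}I(X;Y).
\]
We also consider a single slot. Let $M(N,m,\beta)$ be the largest number of equiprobable messages that some array can receive in one slot, with error probability at most $\beta$, under the peak constraint alone.

The pair $(u_r,w_r)$ lies in the triangle $\Theta$ with vertices $(\eps+A,1)$, $(\eps,1+B)$ and $(\eps,1)$. These vertices represent binding, blocking and no interaction. Define
\begin{align}\label{eq:sigma}
\sigma^2=\sup_c\frac{\Var\big(\nabla f(\E c)\cdot c\big)}{f(\E c)\,(1-f(\E c))},
\end{align}
where $c$ ranges over random points of $\Theta$ with $f(\E c)>0$. Spreading $c$ to the vertices while preserving its mean cannot decrease the variance. If the first two vertices have probabilities $q_1$ and $q_2$, the ratio in \eqref{eq:sigma} equals
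\begin{align}\label{eq:v}
v(q_1,q_2)=\frac{q_1(1-q_1)A^2\,w/u+q_2(1-q_2)B^2\,u/w+2q_1q_2AB}{(u+w)^2},
\end{align}
where $u=\eps+q_1A$ and $w=1+q_2B$. Hence $\sigma^2$ is the supremum of $v$ over $q_1,q_2\ge0$ with $q_1+q_2\le1$ and $u>0$. Put
\[
\sigma_+=\sigma\ \text{ if }\eps>0,\qquad \sigma_+=\max\{\sigma,2\sqrt A\}\ \text{ if }\eps=0.
\]
For $\eps=0$ we have $v(q_1,0)\to A$ as $q_1\to0$, so $\sigma_+\le2\sigma$ in all cases.

To include the average constraint, let $\sigma(t)$ be the value of $\sigma$ when $(A,B)$ is replaced by $(tA,tB)$, with $\sigma(0)=0$. It is nondecreasing in $t$ because the triangles are nested. Let
\begin{align}\label{eq:env}
\hat\sigma(\alpha)=\sup\{\E\,\sigma(T):\ T\in[0,1]\text{ finitely valued},\ \E T\le\alpha\},
\end{align}
and define $\sigma_+(t)$ and $\hat\sigma_+(\alpha)$ in the same way. Then $\hat\sigma(1)=\sigma$ and $\hat\sigma_+(1)=\sigma_+$. The \emph{many-type regime} is the limit
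\begin{align}\label{eq:regime}
N\to\infty,\qquad L:=\log\frac{m}{\sqrt N}\to\infty,\qquad L=o(N).
\end{align}

\begin{theorem}\label{th:main}
Fix $A>0$, $B\ge0$, $\eps\ge0$ and $\alpha\in(0,1]$.

(a) If $N\ge4$ and $m\le\sqrt N$, then $|C(N,m)-m\log(\sqrt N/m)|\le Km$. If $m$ has order $\sqrt N$, then so does $C(N,m)$.

(b) In the regime \eqref{eq:regime},
\[
\hat\sigma(\alpha)-o(1)\le\frac{C(N,m)}{\sqrt{NL/2}}\le\hat\sigma_+(\alpha)+o(1).
\]
In particular, if $\eps>0$, or if $\eps=0$, $\alpha=1$ and $\sigma^2\ge4A$, then
\begin{align}\label{eq:law}
C(N,m)=(1+o(1))\,\hat\sigma(\alpha)\sqrt{\frac N2\log\frac m{\sqrt N}}.
\end{align}

(c) If $\eps>0$, then in the regime \eqref{eq:regime}, $\log M(N,m,\beta)=(1+o(1))\,\sigma\sqrt{NL/2}$ for every fixed $\beta\in(0,1)$.
\end{theorem}

Appendix~\ref{app:main} derives the theorem from the bounds of the next two sections. For $\eps=0$, the condition $\sigma^2\ge4A$ holds whenever $B\ge4(A+4)^2+1$, by Corollary~\ref{cor:block}.

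\section{Capacity Upper Bound}\label{sec:upper}
Add an inert type $0$ with $X_0=1-\sum_{j\ge1}X_j$, so that $X$ is a probability vector on $\{0,\dots,m\}$. With $c_{r0}=(\eps,1)$ and $c_{rj}=(\eps+a_{rj},1+b_{rj})$, we have
\[
\theta_r:=(u_r,w_r)=\sum_{j=0}^mX_jc_{rj},\qquad c_{rj}\in\Theta.
\]

We first describe the idea. Maurey's argument reveals to the receiver the types of $n$ molecules sampled from $X$. This costs about $nL$ nats and leaves about $\sigma^2/(2n)$ nats per receptor. The best $n$ gives twice the value in \eqref{eq:law}. We reveal a much smaller sample, which serves only to make $f$ nearly linear on the remaining uncertainty. We then draw one more molecule $J$ from $X$ and keep it hidden. The next lemma shows that a receptor cannot be informative about $X$ without being informative about $J$. All the receptors together can learn only about $L$ nats about $J$, and this limits what they learn about $X$.

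\begin{lemma}\label{lem:one}
Let $X$ be a random probability vector on $\{0,\dots,m\}$, let $c_0,\dots,c_m\in\Theta$, and put $\theta=\sum_jX_jc_j$ and $\rho=(\E|\theta-\E\theta|^3)^{1/3}$. Given $X$, let $J\sim X$ and $Z\sim\mathrm{Bernoulli}(f(\theta))$ be independent. Let $0<\eta\le1/16$, with $\eta\le\eps$ if $\eps>0$. Then for all $\lambda\in(0,1]$,
\[
(1-8\eta)\,I(X;Z)\le\frac{I(J;Z)}{2\lambda}+\frac{\lambda\sigma_+^2}4+K\eta\rho^2+K_\eta(\lambda^2+\rho^3).
\]
\end{lemma}

The proof is in Appendix~\ref{app:one}. Applying the lemma to one receptor after another gives the first bound below. The second bound is used when there are few types. Both are proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{th:upper}
Let $\eta$ and $\lambda$ be as in Lemma~\ref{lem:one}. For all positive integers $N,m,n$, with $\Lambda=\log(1+m/n)$,
\begin{align}\label{eq:upper}
(1-8\eta)\,C(N,m)\le\frac{\Lambda}{2\lambda}+\frac{N\lambda\sigma_+^2}4+n(1+\Lambda)+\frac{K\eta N}n+K_\eta N(\lambda^2+n^{-3/2}).
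\end{align}
Moreover,
\begin{align}\label{eq:few}
C(N,m)\le m\log\Big(2+\frac{\sqrt N}m\Big)+(5+A+B)\,m.
\end{align}
\end{theorem}

\section{Capacity Lower Bound}\label{sec:lower}
For many types we choose the array at random. Independently for each colony and each type, the type binds with probability $q_1$, blocks with probability $q_2$, and is otherwise inert. The types are divided into $k$ sections, and the transmitter releases one type from each section at concentration $1/k$. This is the code structure of Joseph and Barron \cite{joseph}, with the array playing the part of the dictionary. The receiver correlates the colony counts with the affinity pattern of each type, and an outer code corrects the few sections that are decoded wrongly.

\begin{lemma}\label{lem:sparse}
Fix $(q_1,q_2)$ in \eqref{eq:v} with $u>0$ and $v=v(q_1,q_2)>0$. In the regime \eqref{eq:regime}, let $h=o(\sqrt{N/L})$ be a positive integer. There are arrays made of colonies of $h$ receptors, and one-slot codes satisfying the peak constraint, whose error probability tends to zero and whose size $M$ satisfies
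\[
\log M\ge(1-o(1))\sqrt{vNL/2}.
\]
\end{lemma}

Each mixture in this code contains about $\sqrt{vN/(2L)}$ types, all at the same level. So when $\eps>0$ and $\alpha=1$, multiple concentration levels bring no first-order gain in the many-type regime. For few types the levels carry the information.

\begin{lemma}\label{lem:had}
If $N\ge4$ and $m\le\sqrt N$, then $C(N,m)\ge m\log(\sqrt N/m)-Km$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lower}.

\section{Specific Receptors and Blocking}\label{sec:block}
Call an array \emph{$s$-specific} if, for each receptor $r$, the pair $(a_{rj},b_{rj})$ is the same for all but at most $s$ types $j$. TS is $1$-specific, with or without blocking.

\begin{theorem}\label{th:specific}
(a) If $\eps>0$ and $s\ge1$, every $s$-specific array has capacity at most $K(Ns)^{1/3}$, for every $m$.

(b) As $N\to\infty$, the capacity of TS maximized over $m$ has order $N^{1/3}$ if $\eps>0$, and order $N^{1/2}$ if $\eps=0$. These orders are attained with $m$ of order $N^{1/3}$ and $N^{1/2}$, respectively.

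(c) Suppose instead that the environment contains \emph{every} type at a fixed concentration $\xi>0$. That is, in \eqref{eq:model} put $\eps=0$ and replace $X_j$ by $X_j+\xi$. Then every array has capacity at most $K_\xi N^{1/3}$, where $K_\xi$ depends only on $\xi$. TS without blocking attains this order.
\end{theorem}

The proof is in Appendix~\ref{app:specific}. By (a), a noisy array needs $s$ of order at least $\sqrt N$ to carry order $\sqrt N$ nats. Part (c) shows that the noise model matters. If each additional type brings its own fixed noise, a cross-reactive receptor collects that noise too, and the specific receptors of \cite{source} are optimal in order.

In TS, blocking is uniform, so a colony learns from it only the total concentration of the other types. When the blocking pattern differs between colonies, it identifies the types that are present.

\begin{corollary}\label{cor:block}
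If $B=0$, then $0<\sigma^2\le A$. If $B\ge2$, then with $u_0=\eps+A/2$,
\[
\frac{u_0}{2(u_0+2)^2}\,(B-1)\le\sigma^2\le A+\frac B4+\frac12.
\]
Hence, for $\alpha=1$ and any $\eps\ge0$, the ratio of $C(N,m)$ to its value for $B=0$ has upper and lower limits, in the regime \eqref{eq:regime}, that are both of order $\sqrt B$ as $B\to\infty$.
\end{corollary}
\begin{proof}
Since $q_1A\le u$, $q_2B\le w$ and $w\ge1$, the three terms of \eqref{eq:v} are at most $A$, $B/4$ and $1/2$. The last two vanish when $B=0$. For the lower bound, take $q_1=1/2$ and $q_2=1/B$ and keep the second term. The last claim follows from Theorem~\ref{th:main}(b) and $\sigma_+\le2\sigma$.
\end{proof}

Blocking alone can even supply the optimal order. Keep the binding affinities of LS, so that type $1$ binds every receptor and no other type binds. Without blocking, the capacity is at most $\log(N+1)$. If $B>0$, hold $X_1=\alpha/2$ and spend the remaining $\alpha/2$ on blockers. Lemma~\ref{lem:sparse}, with noise $\eps+\alpha A/2$, blocking bound $\alpha B/2$ and $(q_1,q_2)=(0,1/2)$, then gives order $\sqrt{NL}$ in the regime \eqref{eq:regime}.

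\section{Numerical Example}\label{sec:num}
We combine parameter values used in \cite{source}: $\gamma=0.0004$, $\kappa=0.1$, $\gamma^{Block}=0.0005$, $\kappa^{Block}=0.01$, $A_s=80$ and $A_{ne}=5$. They give $A=0.32$, $B=4$ and $\eps=0.02$. Without blocking,
\[
\sigma^2=\max_{\eps\le u\le\eps+A}\frac{(u-\eps)(\eps+A-u)}{u(1+u)^2}\le\big(\sqrt{\eps+A}-\sqrt\eps\big)^2<0.196,
\]
and the maximum is approximately $0.168$. With blocking, $\sigma^2\ge v(0.85,0.15)>0.215$. Thus the blocking strength that lowers the capacity of TS in \cite{source} raises the asymptotic capacity of the best array under a peak constraint.

\section{Conclusion}
We optimized the ligand receptor channel over all bounded binding and blocking affinities. Well below $\sqrt N$ types, each type contributes $\log(\sqrt N/m)$ nats to first order. In the many-type regime with a fixed positive noise per receptor, the capacity is given by \eqref{eq:law}. It exceeds the capacity of type modulation by a power of $N$, and strong blocking increases it. The leading constant remains open when $m$ has order $\sqrt N$, when $\log m$ has order $N$, and in the noiseless cases where the two bounds of Theorem~\ref{th:main}(b) differ.

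\appendices

\section{Proof of Lemma \ref{lem:one}}\label{app:one}
Write $\theta=(u,w)$, $\bar\theta=(\bar u,\bar w)=\E\theta$ and $\Delta=\theta-\bar\theta$. Let $p=f(\theta)$, $\bar p=\E p$ and $\bar p_J=\E[p\mid J]$. Then
\[
I(X;Z)=\E\,d(p\|\bar p),\qquad I(J;Z)=\E\,d(\bar p_J\|\bar p).
\]
Since $u+w\ge1$ on $\Theta$, the function $f$ has bounded first and second derivatives there. Therefore
\begin{align}\label{eq:taylor}
|p-f(\bar\theta)-\nabla f(\bar\theta)\cdot\Delta|\le K|\Delta|^2,\qquad |\bar p-f(\bar\theta)|\le K\rho^2,\qquad \E|p-\bar p|^3\le K\rho^3.
\end{align}

\emph{Case 1: $\bar u\ge\eta$.} This always holds when $\eps>0$. On $\Theta$ we have $u/K\le f\le1-1/K$, so $\nu^2:=\bar p(1-\bar p)\ge1/K_\eta$. Taylor expansion near $\bar p$, and boundedness of $d(\cdot\|\bar p)$ elsewhere, give
\[
d(p\|\bar p)\le\frac{(p-\bar p)^2}{2\nu^2}+K_\eta|p-\bar p|^3\qquad(0\le p\le1).
\]
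Define the bounded random variable $V=\nabla f(\bar\theta)\cdot(c_J-\bar\theta)$. The point $c_J$ lies in $\Theta$ and has mean $\bar\theta$. So \eqref{eq:sigma} and \eqref{eq:taylor} give
\begin{align}\label{eq:V}
\E V^2\le\sigma^2f(\bar\theta)(1-f(\bar\theta))\le\sigma^2\nu^2+K\rho^2.
\end{align}
We compute the covariance of $V$ and $p$ by conditioning on $J$, and again by conditioning on $X$. As $\E[V\mid X]=\nabla f(\bar\theta)\cdot\Delta$, \eqref{eq:taylor} and H\"older's inequality yield
\[
\E[V(\bar p_J-\bar p)]=\E[V(p-\bar p)]=\E[(\nabla f(\bar\theta)\cdot\Delta)(p-\bar p)]\ge\Var(p)-K\rho^3.
\]
Hence
\begin{align}\label{eq:cov}
I(X;Z)\le\frac{\E[V(\bar p_J-\bar p)]}{2\nu^2}+K_\eta\rho^3.
\end{align}
For all real $y$ and all $\pi\in[0,1]$, the variational formula for the KL divergence gives
\[
y(\pi-\bar p)\le d(\pi\|\bar p)+\log\E e^{y(Z-\bar p)}\le d(\pi\|\bar p)+\frac{y^2\nu^2}2+|y|^3.
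\]
The last step uses that every Bernoulli law has third cumulant at most one in absolute value. Take $\pi=\bar p_J$ and $y=\lambda V/\nu^2$, average over $J$, and divide by $2\lambda$. With \eqref{eq:V} and \eqref{eq:cov} we obtain
\[
I(X;Z)\le\frac{I(J;Z)}{2\lambda}+\frac{\lambda\sigma^2}4+K_\eta(\lambda^2+\lambda\rho^2+\rho^3).
\]
Since $\lambda\rho^2\le\lambda^3+\rho^3$ and $\lambda\le1$, the lemma follows in this case.

\emph{Case 2: $\bar u<\eta$.} Here $\eps=0$ and $\bar p\le\bar u<\eta$. We may assume $\bar u>0$, as otherwise $Z=0$. Put $g=g(\theta)=1/(u+w)$ and $\bar g=\bar p/\bar u$. Then $p=ug$, $\E[u(g-\bar g)]=0$ and $\bar g\ge1/K$. Applying $\log y\le y-1$ to the second term of $d(p\|\bar p)$ gives
\begin{align}\label{eq:three}
I(X;Z)\le\E\Big[p\log\frac u{\bar u}\Big]+\E\Big[ug\log\frac g{\bar g}\Big]+\frac{\Var(p)}{1-\bar p}.
\end{align}

For the first term, let $z=\E[u\mid Z=1]/\bar u$. By Jensen's inequality the term is at most $\bar p\log z$, which is nonpositive if $z\le1$. Suppose $z>1$, and let $a_J\in[0,A]$ be the first coordinate of $c_J$. Then $\E a_J=\bar u$ and $\E[a_J\mid Z=1]=z\bar u$. Data processing through a coin of bias $a_J/A$ gives
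\begin{align*}
I(J;Z)&\ge\bar p\,D(P_{J|Z=1}\|P_J)\ge\bar p\,d\Big(\frac{z\bar u}A\Big\|\frac{\bar u}A\Big)\\
&\ge\frac{\bar p\,\bar u}A(z\log z-z+1)\ge\frac{(\bar p\log z)^2}{2A}.
\end{align*}
The last step uses $\int_1^z\log y\,dy\ge\int_1^z y^{-1}\log y\,dy$. So the first term is at most
\[
\sqrt{2A\,I(J;Z)}\le\frac{I(J;Z)}{2\lambda}+\lambda A\le\frac{I(J;Z)}{2\lambda}+\frac{\lambda\sigma_+^2}4.
\]

The second term of \eqref{eq:three} is at most $\E[u(g-\bar g)^2]/\bar g$. The number $\bar g$ minimizes $y\mapsto\E[u(g-y)^2]$, and $u\le\eta+|\Delta|$. So this term is at most
\[
K\,\E[u(g-g(\bar\theta))^2]\le K\,\E[u|\Delta|^2]\le K(\eta\rho^2+\rho^3).
\]

For the third term, recall that $d(p\|\bar p)\ge(p-\bar p)^2/(2\max\{p,\bar p\})$. Considering $p\le2\eta$ and $p>2\eta$ separately gives
\[
(p-\bar p)^2\le4\eta\,d(p\|\bar p)+|p-\bar p|^3/\eta.
\]
As $1-\bar p\ge1/2$, the third term is at most $8\eta I(X;Z)+K_\eta\rho^3$. Adding the three bounds proves the lemma.\hfill$\square$

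\section{Proof of Theorem \ref{th:upper}}\label{app:upper}
Fix an array and an input law.

\emph{Proof of \eqref{eq:upper}.} Given $X$, draw $n+1$ independent samples from $X$, independently of $Y$. Let $S=(S_0,\dots,S_m)$ be the histogram of the first $n$ samples, and let $J$ be the last one. Then
\begin{align}\label{eq:HS}
H(S)\le\log\binom{n+m}n\le n(1+\Lambda).
\end{align}
Next we use the standard risk bound for Laplace's estimator (see, e.g., \cite{mourtada}). Let $R_S(j)=(S_j+1)/(n+m+1)$. Since $S_j$ is Binomial given $X$, we have $X_j\E[(S_j+1)^{-1}\mid X]\le1/(n+1)$. Jensen's inequality gives
\begin{align}\label{eq:lap}
I(J;Y\mid S)\le I(J;X\mid S)\le\E\sum_jX_j\log\frac{X_j}{R_S(j)}\le\log\frac{n+m+1}{n+1}\le\Lambda.
\end{align}

Let $F_r=(S,Y_1,\dots,Y_{r-1})$, and let $\rho_r$ be the value of $\rho$ for the conditional law of $\theta_r$ given $F_r$. The point $\tilde\theta_r=\sum_jS_jc_{rj}/n$ is a function of $F_r$. Given $X$, it is an average of $n$ independent bounded vectors with mean $\theta_r$, so $\E|\theta_r-\tilde\theta_r|^4\le K/n^2$. By the triangle and Jensen inequalities,
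\begin{align}\label{eq:rho}
\E\rho_r^3\le8\,\E|\theta_r-\tilde\theta_r|^3\le Kn^{-3/2},\qquad \E\rho_r^2\le K/n.
\end{align}
Put $\bar p_r=\E[p_r\mid F_r]$ and $\bar p_{r,J}=\E[p_r\mid F_r,J]$, and define
\[
\mathcal I_X=\sum_r\E\,d(p_r\|\bar p_r),\qquad \mathcal I_J=\sum_r\E\,d(\bar p_{r,J}\|\bar p_r).
\]
Given $(X,F_r)$, the law of $J$ is still $X$. We may therefore apply Lemma~\ref{lem:one} to the conditional law of $X$ given $F_r$. Averaging, summing over $r$ and using \eqref{eq:rho}, we get
\begin{align}\label{eq:sum}
(1-8\eta)\,\mathcal I_X\le\frac{\mathcal I_J}{2\lambda}+\frac{N\lambda\sigma_+^2}4+\frac{K\eta N}n+K_\eta N(\lambda^2+n^{-3/2}).
\end{align}
So far we have not used the channel law: \eqref{eq:HS}--\eqref{eq:sum} hold for every joint law of $X$ and $Y$, with $p_r=f(\theta_r)$. Under the channel law, the chain rule gives $\mathcal I_X=I(X;Y\mid S)$ and $\mathcal I_J=I(J;Y\mid S)\le\Lambda$. Since $I(X;Y)\le H(S)+I(X;Y\mid S)$, \eqref{eq:upper} follows.

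\emph{Proof of \eqref{eq:few}.} Now let $n=N/m$, and given $X$ let $S_1,\dots,S_m$ be independent Poisson variables with means $nX_j$, independent of $Y$. The KL divergence between Poisson laws with means $x$ and $y$ is
\[
\phi(x,y)=x\log(x/y)-x+y\le(x-y)^2/y,\qquad \phi(0,0)=0.
\]
Let $G_j=\lceil\sqrt{nX_j}\rceil$, so that $\phi(nX_j,G_j^2)\le4$. A nonnegative integer variable with mean $\mu$ has entropy at most $1+\log(1+\mu)$. Hence
\[
I(X;S)\le\sum_{j=1}^m I(X_j;S_j)\le\sum_{j=1}^m\big(H(G_j)+4\big)\le5m+m\log\big(2+\sqrt{n/m}\big),
\]
where the last step uses concavity and $\sum_{j\ge1}\E X_j\le1$.

Fix a receptor and drop its index. Set
\[
\tilde u=\eps+\frac1n\Big(A+\sum_ja_jS_j\Big),\qquad \tilde w=1+\frac1n\Big(B+\sum_jb_jS_j\Big).
\]
Condition on $X$. The Poisson identity $nX_j\,\E\Psi(S)=\E[S_j\Psi(S-e_j)]$, where $e_j$ is the $j$th unit vector, gives
\[
\E\frac u{\tilde u}=\E\Big[\frac\eps{\tilde u}+\sum_j\frac{a_jS_j/n}{\tilde u-a_j/n}\Big]\le1.
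\]
Indeed, omitting terms with zero numerator, every denominator is at least the sum of the numerators. By Jensen's inequality, $\E\phi(u,\tilde u)\le\E\tilde u-u=A/n$. In the same way, $\E\phi(w,\tilde w)\le B/n$. Finally,
\[
\phi(u,\tilde u)+\phi(w,\tilde w)=(u+w)\,d\big(f(u,w)\|f(\tilde u,\tilde w)\big)+\phi(u+w,\tilde u+\tilde w),
\]
and $u+w\ge1$. Using the product of the laws $\mathrm{Bernoulli}(f(\tilde u_r,\tilde w_r))$ as a reference output law, we get $I(X;Y\mid S)\le N(A+B)/n=(A+B)m$. Adding $I(X;S)$ proves \eqref{eq:few}.\hfill$\square$

\section{Proofs of Lemmas \ref{lem:sparse} and \ref{lem:had}}\label{app:lower}
\emph{Proof of Lemma~\ref{lem:sparse}.} Fix $\delta\in(0,1/4)$. In this proof, constants may also depend on $\delta$, $q_1$ and $q_2$. Let
\[
k=\Big\lfloor(1-2\delta)\sqrt{\frac{Nv}{2L}}\Big\rfloor,\qquad \ell=\lfloor m/k\rfloor.
\]
Then $k\to\infty$, $h=o(k)$ and $\log\ell=(1+o(1))L$. We use $k$ sections of $\ell$ types and $\lfloor N/h\rfloor$ colonies, and ignore the remaining types and receptors.

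For each colony $g$ and type $j$, independently draw a vertex $c_{gj}$ of $\Theta$ with probabilities $q_1$, $q_2$ and $1-q_1-q_2$. Let $\bar\theta=\E c_{gj}$, $p_0=f(\bar\theta)\in(0,1)$ and $\nu^2=p_0(1-p_0)$. The scores
\[
\psi_{gj}=\nabla f(\bar\theta)\cdot(c_{gj}-\bar\theta)/\nu
\]
are bounded, with mean zero and variance $v$.

Fix one active type in each section, at concentration $1/k$. Let $\theta_g$ be the average of $c_{gj}$ over the active types. Given the array, the count $Z_g$ of colony $g$ is Binomial with parameters $h$ and $p_g=f(\theta_g)$. In each section, the receiver selects the type that maximizes
\[
\Gamma_j=\sum_g\psi_{gj}\,(Z_g-hp_0)/\nu.
\]
Over the joint randomness of the array and the channel, the terms of this sum are independent and identically distributed. Since $\E(p_g-p_0)^2\le K/k$ and $h=o(k)$,
\begin{align}\label{eq:Z}
\E(Z_g-hp_0)^2=h\,\E[p_g(1-p_g)]+h^2\,\E(p_g-p_0)^2=(1+o(1))\,h\nu^2.
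\end{align}
Put $\tau=(1-\delta)Nv/k$.

If $j$ is inactive, then $\psi_{gj}$ is independent of $Z_g$. So $\Gamma_j$ has mean zero and variance $(1+o(1))Nv$, and its terms are bounded by $Kh$. As $h\tau=o(N)$, Bernstein's inequality gives
\[
\Pr(\Gamma_j\ge\tau)\le\exp\Big(-(1-o(1))\frac{\tau^2}{2Nv}\Big)\le\exp\Big(-(1-o(1))\Big(\frac{1-\delta}{1-2\delta}\Big)^2L\Big)=o(1/\ell).
\]

If $j$ is active, write $\theta_g=\theta_g'+(c_{gj}-\bar\theta)/k$. The point $\theta_g'$ lies in $\Theta$, is independent of $c_{gj}$, and satisfies $\E|\theta_g'-\bar\theta|\le K/\sqrt k$. Expanding $f$ at $\theta_g'$ gives
\[
\E[\psi_{gj}(p_g-p_0)]=\frac1k\,\E\big[\psi_{gj}\,\nabla f(\theta_g')\cdot(c_{gj}-\bar\theta)\big]+O(k^{-2})=\frac{\nu v+o(1)}k.
\]
Thus $\E\Gamma_j=(1+o(1))Nv/k$. By \eqref{eq:Z}, $\Var(\Gamma_j)\le KN$. Chebyshev's inequality gives $\Pr(\Gamma_j\le\tau)\le Kk^2/N=O(1/L)$.

Each section is therefore decoded wrongly with probability $o(1)$, uniformly in the choice of active types. By Markov's inequality, more than $\delta k$ sections are wrong with probability $o(1)$. A Hamming ball of radius $2\delta k$ in $\{1,\dots,\ell\}^k$ has at most $2^k\ell^{2\delta k}$ words. So a greedy choice gives a code with minimum distance greater than $2\delta k$ and size $M\ge2^{-k}\ell^{(1-2\delta)k}$. This code corrects $\delta k$ wrong sections, and
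\[
\log M\ge(1-o(1))(1-2\delta)^2\sqrt{vNL/2}.
\]
Its error probability is $o(1)$ on average over arrays, and hence for some array. Letting $\delta$ tend to zero slowly enough proves the lemma.\hfill$\square$

\emph{Proof of Lemma~\ref{lem:had}.} Let $G$ be a power of two with $m<G\le2m$. From a Sylvester-Hadamard matrix of order $G$, take $m$ columns $(H_{gj})_g$ other than the all-ones column. Use $G$ colonies of size $h=\lfloor N/G\rfloor\ge N/(4m)$, with $a_{gj}=A(1+H_{gj})/2$ and no blocking. Let the $X_j$ be independent and uniform on $[0,\alpha/m]$. By orthogonality,
\[
X_j=\frac2{AG}\sum_gH_{gj}u_g.
\]
Estimate $u_g$ by clipping the fraction of full receptors to $[0,f(\eps+A,1)]$ and applying the map $p\mapsto p/(1-p)$, which is Lipschitz there. The estimate $\hat u_g$ satisfies $\E(\hat u_g-u_g)^2\le K/h$. Substituting it in the display defines $\hat X_j$, and Bessel's inequality gives
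\[
\sum_j\E(\hat X_j-X_j)^2\le\frac4{A^2G}\sum_g\E(\hat u_g-u_g)^2\le\frac{Km}N.
\]
The Gaussian maximum entropy bound now yields $I(X;Y)\ge m\log(\alpha/m)-\frac m2\log(2\pi eK/N)$.\hfill$\square$

\section{Proof of Theorem \ref{th:main}}\label{app:main}
\emph{Part (a).} The first claim follows from \eqref{eq:few} and Lemma~\ref{lem:had}. If $m$ has order $\sqrt N$, the upper bound is again \eqref{eq:few}. For the lower bound, use only $\lfloor\delta\sqrt N\rfloor$ of the types in Lemma~\ref{lem:had}, with $\delta>0$ small and fixed.

\emph{Part (b) for $\alpha=1$.} The lower bound follows from Lemma~\ref{lem:sparse} and Fano's inequality, by taking $v$ close to $\sigma^2$. For the upper bound, fix $\delta>0$ and put
\begin{align}\label{eq:choice}
n=\big\lceil\delta\sqrt{N/L}\big\rceil,\qquad \lambda=\frac1{\sigma_+}\sqrt{\frac{2L}N}
\end{align}
in \eqref{eq:upper}. Then $n\to\infty$, $\lambda\to0$ and $\Lambda=(1+o(1))L$. The first two terms of \eqref{eq:upper} add up to $(1+o(1))\sigma_+\sqrt{NL/2}$. The next two add up to at most $(\delta+K\eta/\delta+o(1))\sqrt{NL}$. The last term is $o(\sqrt{NL})$. Let $N\to\infty$, then $\eta\to0$, and then $\delta\to0$.

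\emph{Part (b) for general $\alpha$.} Restricting the total concentration to at most $t\in(0,1]$ is the same as replacing $(A,B)$ by $(tA,tB)$.

For the lower bound, take $T$ as in \eqref{eq:env}. Divide the types into groups of equal size, up to rounding, with one group for each value of $T$. This changes $L$ by $O(1)$. On the same receptors, give the group of each value $t>0$ a nearly optimal array for peak $t$. When $T=t$, release only types from that group, and when $T=0$ release nothing. Since $T\to X\to Y$ is a Markov chain,
\[
I(X;Y)\ge I(X;Y\mid T)\ge(\E\,\sigma(T)-o(1))\sqrt{NL/2}.
\]

For the upper bound, fix an integer $Q$ and let $T$ be $\sum_{j\ge1}X_j$ rounded up to a multiple of $1/Q$. Then $\E T\le\alpha+1/Q$. Applying the peak result to each of the finitely many values of $T$ gives
\[
I(X;Y)\le\log(Q+1)+I(X;Y\mid T)\le\big(\hat\sigma_+(\alpha+1/Q)+o(1)\big)\sqrt{NL/2}.
\]
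Formula \eqref{eq:env} defines $\hat\sigma_+$ as a finite concave function on $(0,\infty)$, so it is continuous. Let $Q\to\infty$.

\emph{Part (c).} The lower bound is Lemma~\ref{lem:sparse}. For the converse we use a change of measure, in the manner of \cite{tyagi}. Take a code with $M$ messages and error probability at most $\beta$. Let $W$ be the message, $X$ its codeword and $D_0=\log\frac1{1-\beta}$. Condition the law of $(W,Y)$ on correct decoding, and work under this new law from now on.

Now $W$ is a function of $Y$, and each message has probability at most $e^{D_0}/M$. So $I(W;Y)\ge\log M-D_0$. The KL divergence of the new law from the old one is at most $D_0$. With $\pi_r=\Pr(Y_r=1\mid W,Y_1,\dots,Y_{r-1})$, the chain rule gives
\begin{align}\label{eq:tilt}
\sum_r\E\,d(\pi_r\|p_r)\le D_0.
\end{align}
Draw $S$ and $J$ from $X$ as in the proof of \eqref{eq:upper}, independently of $Y$ given $W$. We keep the notation of that proof, and \eqref{eq:HS}--\eqref{eq:sum} remain valid.

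Since $\eps>0$, the range of $f$ on $\Theta$ is a compact subinterval of $(0,1)$. For $p,q$ in that interval and $\pi\in[0,1]$, Pinsker's inequality gives
\begin{align}\label{eq:pert}
|d(\pi\|q)-d(\pi\|p)-d(p\|q)|&=|\pi-p|\,|\logit p-\logit q|\nonumber\\
&\le\eta\,d(p\|q)+K_\eta\,d(\pi\|p).
\end{align}
Applying \eqref{eq:pert} to $(\pi_r,p_r,\bar p_r)$, we get
\begin{align}\label{eq:sc1}
\log M-D_0\le H(S)+\sum_r\E\,d(\pi_r\|\bar p_r)\le n(1+\Lambda)+(1+\eta)\mathcal I_X+K_\eta D_0.
\end{align}
Next let $\bar\pi_r=\E[\pi_r\mid F_r]$ and $\bar\pi_{r,J}=\E[\pi_r\mid F_r,J]$. By \eqref{eq:tilt} and the joint convexity of $d$, both $\sum_r\E\,d(\bar\pi_r\|\bar p_r)$ and $\sum_r\E\,d(\bar\pi_{r,J}\|\bar p_{r,J})$ are at most $D_0$. By \eqref{eq:lap},
\[
\sum_r\E\,d(\bar\pi_{r,J}\|\bar p_r)=I(J;Y\mid S)+\sum_r\E\,d(\bar\pi_r\|\bar p_r)\le\Lambda+D_0.
\]
Applying \eqref{eq:pert} to $(\bar\pi_{r,J},\bar p_{r,J},\bar p_r)$ therefore gives $(1-\eta)\mathcal I_J\le\Lambda+K_\eta D_0$. Insert this in \eqref{eq:sum} and \eqref{eq:sc1}, with the choice \eqref{eq:choice}. Since $D_0$ is fixed and $\Lambda\to\infty$, the same limits as in part (b) give $\log M\le(1+o(1))\sigma\sqrt{NL/2}$.\hfill$\square$

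\section{Proof of Theorem \ref{th:specific}}\label{app:specific}
We first prove a bound that serves for both (a) and (c). Suppose that $\logit p_r=\Phi_r(X,T)$, where $T=\sum_{j=1}^mX_j$. Suppose also that $\Phi_r$ is defined on $[0,\infty)^m\times[0,1]$ and satisfies
\begin{align}\label{eq:lip}
|\Phi_r(x,t)-\Phi_r(x',t')|\le|\mu_r\cdot(x-x')|+|\mu_r'\cdot(x-x')|+R\,|t-t'|,
\end{align}
with $\sum_r(|\mu_r|^2+|\mu_r'|^2)\le Q$ for some $Q>0$. We claim that, with $k=\lceil Q^{1/3}\rceil$,
\begin{align}\label{eq:cube}
I(X;Y)\le4k+R^2+\log(1+\sqrt N).
\end{align}
Order the types so that $E_j=\sum_r(\mu_{rj}^2+\mu_{rj}'^2)$ is nonincreasing. Then $E_j\le Q/j$. Let $\tau_j=\max\{k,j\}/k^2$. Independently for each $j$, round $X_j$ at random and without bias to an adjacent multiple $\tau_jU_j$ of $\tau_j$. Given $X$, the rounding variance is at most $\min\{\tau_j^2,\tau_jX_j\}$. Using the first bound for $j\le k$ and the second for $j>k$, we find
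\[
\sum_jE_j\,\Var(\tau_jU_j\mid X)\le2Q/k^2\le2k.
\]
Let $T'$ be $T$ rounded down to a multiple of $1/\sqrt N$. Take as reference output law the product law with log-odds $\Phi_r((\tau_jU_j)_j,T')$. Since $d(p\|q)\le(\logit p-\logit q)^2/8$, \eqref{eq:lip} gives $I(X;Y\mid U,T')\le\frac38(2k+R^2)$. Comparing each $U_j$ with a geometric law gives
\[
H(U)\le\sum_j\big(k\tau_j\,\E U_j-\log(1-e^{-k\tau_j})\big)\le k+2\sum_{j\ge1}e^{-\max\{1,j/k\}}\le3k.
\]
Also $H(T')\le\log(1+\sqrt N)$. This proves \eqref{eq:cube}.

\emph{Part (a).} Let $(a_r^\circ,b_r^\circ)$ be the pair that receptor $r$ assigns to all but $s$ types. Take
\[
\Phi_r(x,t)=\log\frac{\eps+\big[a_r^\circ t+\sum_j(a_{rj}-a_r^\circ)x_j\big]_+}{1+\big[b_r^\circ t+\sum_j(b_{rj}-b_r^\circ)x_j\big]_+}.
\]
Then \eqref{eq:lip} holds with $\mu_{rj}=(a_{rj}-a_r^\circ)/\eps$, $\mu_{rj}'=b_{rj}-b_r^\circ$, $R=A/\eps+B$ and $Q=Ns(A^2/\eps^2+B^2)$. Now apply \eqref{eq:cube}.

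\emph{Part (b).} For $\eps>0$, the upper bound is part (a) with $s=1$. For $\eps=0$, the colony counts $Z_i$ satisfy $\sum_i\E Z_i\le NA/m$. A nonnegative integer variable with mean $\mu$ has entropy at most $\log(1+\mu)+\mu\log(1+1/\mu)\le2\sqrt\mu$. By the Cauchy-Schwarz inequality, $I(X;Y)\le\sum_iH(Z_i)\le2\sqrt{NA}$.

For the lower bounds, take $m$ even and pair the types. In each pair, independently choose one type by a fair coin and release it at concentration $\alpha/m$. The total concentration is always $\alpha/2$, so the pairs form independent channels even with blocking. A colony has binding probability
\[
p_{\rm on}=f\Big(\eps+\frac{A\alpha}m,\,1+\frac{B\alpha}2-\frac{B\alpha}m\Big)\quad\text{or}\quad p_{\rm off}=f\Big(\eps,\,1+\frac{B\alpha}2\Big),
\]
and $p_{\rm on}-p_{\rm off}\ge1/(Km)$. With $h=\lfloor N/m\rfloor$, the Bhattacharyya coefficient of the two Binomial laws is at most $\exp(-h/(Km^2))$. If $\eps=0$, then $p_{\rm off}=0$ and the coefficient is at most $\exp(-h/(Km))$. Choose $m$ of order $N^{1/3}$ if $\eps>0$, and of order $N^{1/2}$ if $\eps=0$. The total variation distance between the two laws is then bounded away from zero. By Pinsker's inequality, each of the $m/2$ pairs carries at least $1/K'$ nats.

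\emph{Part (c).} Discard the receptors that bind no type, since their output is zero. For the others, $u_r\ge\xi\sum_ja_{rj}$ and $w_r\ge\xi\sum_jb_{rj}$ on all of $[0,\infty)^m$. So \eqref{eq:lip} holds with $R=0$,
\[
\mu_{rj}=\frac{a_{rj}}{\xi\sum_ia_{ri}},\qquad \mu_{rj}'=\frac{b_{rj}}{\xi\sum_ib_{ri}},
\]
where $\mu_r'=0$ if no type blocks receptor $r$. We may take $Q=2N/\xi^2$, and \eqref{eq:cube} gives the upper bound. TS without blocking is the channel of part (b) with $\eps=A\xi$ and $B=0$, so it attains order $N^{1/3}$.\hfill$\square$

\end{document}
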